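\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\def\EE{{\mathbb E}}
\newcommand{\bp}{\noindent{\bf Proof.}\ }
\newcommand{\ep}{\hfill $\Box$}
\newcommand{\cS}{{\cal S}}
\newcommand{\separator}{\par\noindent\rule{\columnwidth}{0.3mm}\par}

\begin{document}

\title{The Price of Many Rates on Steep Channels:\\ A Fibonacci Law for Channel and Rate Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine how the finite-time regret of joint channel and rate selection depends on the number of rates when the channels are steep. Combes and Proutiere showed that, under unimodality, the coefficient of $\log T$ in the regret can be made independent of this number. We consider $C$ stationary channels, $K$ equally spaced rates in $(0,1]$ and a horizon $T$, and write $N=\min(K,T)$. When each channel succeeds exactly up to an unknown threshold rate, we prove that the minimax regret is
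$$
\log_{\rho_C}\frac{\log N}{\log\log\log N}+O(C),
$$
where $\rho_C>1$ solves $\rho^C=\rho^{C-1}+1$. The base is the golden ratio for two channels, and the coefficient of $\log\log N$ grows only as $C/\log C$. We also give gap-dependent bounds, in which the cost of a channel depends on its rank. When up to $w\le K/2$ rates per channel have random outcomes, with $w$ known and $2\le C\le T$, we find the minimax regret up to absolute constant factors. The lower bounds allow randomized algorithms and persist under graphical unimodality.
\end{abstract}

\section{Introduction}

A transmitter with access to $C$ channels and $K$ rates has to find the best of $CK$ (channel, rate) pairs from acknowledgements alone. Combes and Proutiere \cite{cp} modelled this task as a structured Multi-Armed Bandit (MAB) problem. Their strongest structural assumption is motivated by {\it steep} channels \cite{bicket}, on which the success probability falls from about 1 to about 0 within a few rates. Their main conclusion is that structure removes the dependence of the regret on the number of rates.

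That conclusion concerns the coefficient of $\log T$ as the horizon $T$ grows with $K$ fixed. It leaves out the cost of reaching the neighbourhood of the best pair. The three algorithms of \cite{cp} begin by trying every pair, which costs $C(K-1)/2$ on perfect channels with rates $k/K$. We ask how far this cost can be reduced on steep channels.

For one channel with a sharp threshold, this is the posted-price problem of Kleinberg and Leighton \cite{kl}. A failed packet costs a whole slot, while a rate slightly below the threshold costs little, and a cautious search has regret of order $\log\log T$. With $C$ channels, every channel must be checked again and again, since any of them could be slightly better than the one in use. One might therefore expect a regret of order $C\log\log T$.

The correct coefficient is of order $C/\log C$, for the following reason. Suppose that the thresholds are almost equal, and that after $n$ failures they are known to $x_n$ binary digits. A failure around time $t$ reveals about $\log t$ new digits, whichever channel it occurs on. But some channel has not failed since failure number $n-C$, and it may still be better than the others by $2^{-x_{n-C}}$. The transmitter cannot leave this open much beyond time $2^{x_{n-C}}$. This suggests
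\begin{equation}\label{eq:fib}
x_n\approx x_{n-1}+x_{n-C}.
\end{equation}
We prove that the growth rate of this recursion gives the exact leading constant of the regret.

{\it Contributions.} The rates are $r_k=k/K$, and $N=\min(K,T)$.
\begin{itemize}
\item For threshold channels, we determine the minimax regret within an additive $O(C)$, uniformly in $C$, $K$ and $T$.
\item For threshold channels, we give an algorithm under which the $m$-th best channel costs at most $\omega_m\log\log\min(N,1/\Delta_m)$, up to $O(C)$ in total. Here $\Delta_m$ is its gap to the best channel, and the weights are $\omega_1=1$, $\omega_2\approx0.440$, $\omega_3\approx0.373$, and so on. No algorithm with near-optimal worst-case regret can guarantee smaller weights.
\item For channels with at most $w$ unreliable rates, where $w\le K/2$ is known and $2\le C\le T$, we determine the order of the minimax regret in all four parameters. The additive $O(C)$ accuracy remains when $wT\le CK$.
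\item We show that the unimodality assumptions of \cite{cp} do not remove these costs.
\end{itemize}

{\it Paper organization.} Section \ref{sec:rel} reviews earlier work. Sections \ref{sec:mod} and \ref{sec:obj} set up the problem. Section \ref{sec:low} states the lower bounds, and Section \ref{sec:alg} gives the matching algorithm. Section \ref{sec:ext} treats other rate sets. The main proofs are in the appendix.

\section{Related work}\label{sec:rel}

Rate selection is analysed as a structured MAB problem in \cite{ors,cp}, and unimodal bandits are analysed in \cite{uni}. Asymptotically optimal algorithms have since been found for general structures \cite{ossb}, and made tractable for multimodal ones \cite{multi}. These optimality results fix the instance and let $T$ grow, so they do not determine the terms studied here.

The closest result is that of Kleinberg and Leighton \cite{kl}, who proved a $\Theta(\log\log T)$ bound for one unknown threshold. We use two of their ideas: scanning upwards with a step that shrinks after each failure, and drawing the threshold uniformly in the lower bound. Cesa-Bianchi, Cesari and Perchet \cite{ccp} record the bound $3\ln\ln T+8$ for this search, and extend the search to one demand curve with several steps.

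Other extensions have several unknowns. Contextual pricing in dimension $d$ has regret $O(d\log\log T+d\log d)$ and $\Omega(d\log\log T)$ \cite{lps}. Segmented pricing in two-sided markets with $n$ traders per side has regret $O(n\log\log T+n^2)$ and $\Omega(n\log\log T)$ \cite{feng}. In the first problem an adversary chooses the direction of each query, and in the second every trader answers in every round. In ours, the learner chooses one threshold to query and competes with the largest. We are not aware of earlier work giving the coefficient $C/\log C$, the exact constant, or the rank-dependent weights.

Gao et al.\ \cite{gao} showed that $\Theta(n+\log U)$ unary queries are necessary and sufficient to find the maximum of $n$ numbers from a universe of size $U$. Our algorithm shares one lower bound among all candidates and charges wasted work to eliminated ones, in the spirit of that result. Generalized Fibonacci numbers also occur in search with outcome-dependent costs, see e.g.\ \cite{efr}. There they count the items searched, whereas in (\ref{eq:fib}) they count digits. For random outcomes, we use the MOSS algorithm \cite{moss}, the averaging argument of \cite{auer}, and bumps on a flat revenue curve, a device familiar from pricing \cite{kl,ccp}.

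\section{Models}\label{sec:mod}

\subsection{Channel models}

We use the stationary slotted system in which the bounds of \cite{cp} are stated. There are $C\ge1$ channels and $K\ge2$ rates $r_k=k/K$. In each slot, the transmitter picks a pair $(c,k)$ and observes whether the transmission succeeds. Given the past, it succeeds with an unknown probability $\theta_{ck}$. The reward is $r_k$ for a success and 0 for a failure. Let $\mu_{ck}=r_k\theta_{ck}$ be the throughput and $\mu^\star=\max_{c,k}\mu_{ck}$.

\subsection{Structural properties}

\subsubsection{Steep channels}
For an integer $w\ge0$, let $\cS_w$ be the set of parameters $\theta$ such that, on every channel, $\theta_{ck}$ is nonincreasing in $k$ and lies in $(0,1)$ for at most $w$ values of $k$. We write $\eta=w/K$. Parameters in $\cS_0$ describe {\it threshold channels}. The success probabilities in the stationary experiment of \cite{cp} have this form with $w=2$.

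Let $v_c$ be the largest rate $r_k$ with $\theta_{ck}=1$, or 0 if there is none, and let $v^\star=\max_cv_c$. Rates above $v_c+\eta$ always fail on channel $c$. Hence
$$
v^\star\le\mu^\star\le v^\star+\eta .
$$
The {\it gap profile} $\Delta$ of $\theta$ lists the numbers $v^\star-v_c$ in increasing order: $0=\Delta_1\le\dots\le\Delta_C$.

\subsubsection{Unimodality}
In the directed graph $G$ of \cite{cp}, the neighbours of $(c,k)$ are $(c,k-1)$, the pairs $(c',k)$ with $c'\ne c$, and all pairs $(c',k+1)$. Let ${\cal V}$ be the set of parameters satisfying all the structural assumptions of \cite{cp}:
\begin{itemize}
\item on each channel, $\theta_{ck}$ is nonincreasing in $k$;
\item on each channel, $\mu_{ck}$ increases strictly up to a peak and then decreases strictly;
\item the optimal pair is unique, and every pair is joined to it by a path in $G$ along which the throughput increases strictly.
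\end{itemize}
For $\theta\in{\cal V}$, the coefficient of $\ln T$ in the regret bound for the KL-UCB-U algorithm of \cite{cp} is
$$
c_{GU}(\theta)=\sum_{(c,k)}\frac{\mu^\star-\mu_{ck}}{I(\theta_{ck},\mu^\star/r_k)} .
$$
The sum runs over the neighbours of the optimal pair with $r_k\ge\mu^\star$, and $I$ is the Bernoulli Kullback--Leibler divergence in nats.

\section{Objectives}\label{sec:obj}

\subsection{Regrets}

The {\it loss} of a slot is $\mu^\star$ minus its reward. The regret $R^\pi_\theta(T)$ of an algorithm $\pi$ is the expected total loss of the first $T$ slots. It equals the expected sum of $\mu^\star-\mu_{ck}$ over the pairs selected, and is continuous in $\theta$. Algorithms may be randomized and may know $C$, $K$, $w$ and $T$. The minimax regret is
$$
R^\star_w(T)=\inf_\pi\max_{\theta\in\cS_w}R^\pi_\theta(T).
$$

\subsection{Constants}

Throughout, $\log$ is in base 2, $\log^+x=\max(0,\log x)$ and $\lg x=\max(1,\log x)$. Constants hidden in $O(\cdot)$ and $\Theta(\cdot)$ are absolute.

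Let $\rho_m>1$ solve $\rho^{m-1}(\rho-1)=1$. Then $2=\rho_1>\rho_2>\dots$. Define
$$
\sigma_0=0,\qquad \sigma_m=\frac1{\log\rho_m},\qquad \omega_m=\sigma_m-\sigma_{m-1}>0 .
$$
\begin{center}
\begin{tabular}{c|ccccc}
$m$&1&2&3&4&5\\ \hline
$\rho_m$&2&1.618&1.466&1.380&1.325\\
$\sigma_m$&1&1.440&1.813&2.151&2.465\\
$\omega_m$&1&0.440&0.373&0.337&0.314
\end{tabular}
\end{center}

The increments $\rho_m^{i+1}-\rho_m^i=\rho_m^{i-m+1}$ are at most 1 for $i\le m-1$ and at least 1 for $i\ge m-1$. Therefore
\begin{equation}\label{eq:rho}
2\le\rho_m^m\le m+1\le\rho_m^{2m},\qquad \sigma_m\le m,\qquad m\le\sigma_m\log(m+1)\le2m .
\end{equation}
Exchanging the order of summation gives, for all real $u_1,\dots,u_C$,
\begin{equation}\label{eq:abel}
\sum_{m=1}^C\omega_m\sum_{j=m}^Cu_j\log\rho_j=\sum_{j=1}^Cu_j .
\end{equation}

Let $N=\min(K,T)$ and $\ell_m=\lg\min(N,1/\Delta_m)$, with $1/0=\infty$. Our bounds involve
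$$
\Lambda=\sigma_C\log\frac{\lg N}{\lg\lg\lg N},\qquad
\Psi(\Delta)=\sum_{m=1}^C\omega_m\log\ell_m,\qquad
W=\min\Big\{C^{1/3}(\eta T)^{2/3},\sqrt{Cw\eta T}\Big\}.
$$
Both $\Lambda$ and $\Psi(\Delta)$ lie between 0 and $\sigma_C\log\lg N\le C\lg\lg N$.

\section{Regret Lower Bounds}\label{sec:low}

\subsection{Threshold channels}

Our first bound applies to algorithms that are good on all of $\cS_0$. This is a finite-time analogue of the uniform goodness assumed in \cite{cp}.

\begin{theorem}\label{th:gap}
Let $0=\Delta_1\le\dots\le\Delta_C\le1/2$ be multiples of $1/K$, and let $y\ge\lg\lg N$. Suppose that $R_\theta^\pi(T)\le Cy$ for all $\theta\in\cS_0$. Then some $\theta\in\cS_0$ with gap profile $\Delta$ satisfies
$$
R^\pi_\theta(T)\ge\Psi(\Delta)-\sigma_C\log\lg y-17C .
$$
\end{theorem}

\begin{corollary}\label{cor:low}
For all $C\ge1$, $K\ge2$ and $T\ge1$, we have $R_0^\star(T)\ge\Lambda-17C$.
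\end{corollary}

\bp Take $y=\lg\lg N$. If the worst-case regret of $\pi$ exceeds $Cy$, it exceeds $\Lambda$. Otherwise, apply Theorem \ref{th:gap} with all gaps equal to 0. \ep

\subsection{Channels with unreliable rates}

Since $\cS_0\subset\cS_w$, Corollary \ref{cor:low} holds for every $w$. Random outcomes add a cost of estimation.

\begin{theorem}\label{th:noise}
If $2\le C\le T$ and $0\le w\le K/2$, then $R_w^\star(T)\ge\max(C,W)/140$.
\end{theorem}

\subsection{Unimodal channels}

Parameters in $\cS_w$ may have ties, which ${\cal V}$ excludes. The next result shows that this does not affect the bounds. It also gives a remainder that any finite-time version of the guarantee $c_{GU}(\theta)\ln T$ must carry, even if only the steepest channels are considered.

\begin{proposition}\label{prop:uni}
(i) Every $\theta\in\cS_0$, and every parameter used in the proof of Theorem \ref{th:noise}, is a limit of points of ${\cal V}$. Hence Corollary \ref{cor:low} and Theorem \ref{th:noise} remain true when the worst case is taken over the intersection of ${\cal V}$ with any neighbourhood of $\cS_0$ or $\cS_w$, respectively.

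(ii) Let $T\le K$ and $a\ge0$. If $R^\pi_\theta(T)\le a\,c_{GU}(\theta)\ln T+\Gamma$ for all $\theta\in{\cal V}$ in some neighbourhood of $\cS_0$, then $\Gamma\ge\Lambda-(17+a)C$.
\end{proposition}

\section{Algorithms}\label{sec:alg}

\subsection{The CRS-Q algorithm}

We now describe CRS-Q (Channel and Rate Search with a Queue). To {\it probe channel $c$ at level $x\in(0,1]$} is to transmit on the pair $(c,\lceil Kx\rceil)$. A probe at level 0 counts as a success, and a probe at a level above 1 counts as a failure. In these two cases the slot is spent on an arbitrary pair. For $\theta\in\cS_w$:
\begin{itemize}
\item[(P1)] if the probe fails, then $v_c<x$;
\item[(P2)] if the probe succeeds, then its reward is at least $x$, and $v_c\ge x-\eta$.
\end{itemize}

Let $L$ and $c_L$ be the level and channel of the latest successful probe, with $L=0$ and $c_L=1$ initially. The level $L$ will never decrease. The {\it safe pair} is $(c_L,\max(1,\lceil KL\rceil-w))$. Its reward is always at least $L-\eta$. Finally, let
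$$
\zeta=\frac{w+1}{K},\qquad \epsilon(a)=\frac{2^{-a}}{a}\quad(a=1,2,\dots).
$$

The algorithm keeps a queue $(c_1,a_1),\dots,(c_m,a_m)$ of channels with integer {\it exponents}. An entry $(c,a)$ records that $v_c<L+\epsilon(a)$. The front channel is the one known least precisely. It is scanned next, and its new exponent is the sum of the front and back exponents, as in (\ref{eq:fib}).

\separator
\noindent{\bf Algorithm 1} CRS-Q
\separator
\noindent{\bf Phase 1.} For $c=1,\dots,C$, probe $c$ at level $(1+L)/2$ repeatedly until a probe fails. If $1-L<\zeta$ at any moment, go directly to Phase 3.

\smallskip
\noindent{\bf Phase 2.} Write $1-L=2^{1-j}$ and set $b=\lceil j/2\rceil$. Put all channels in the queue with exponent $b$. While the queue is nonempty and $\epsilon(a_1)>\zeta$, play the following {\it round}.

Set $L_0=L$, $a=a_1+a_m$ and $M=2^{a_1+1}$. The round lasts $M+1$ slots. Probe $c_1$ at levels $L_0+i\epsilon(a)$ for $i=0,\dots,M$, stopping at the first failure. Use the safe pair in the remaining slots. Then:
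\begin{itemize}
\item if probe $i=0$ failed, delete the front entry;
\item if a probe $i\ge1$ failed, remove the front entry and append $(c_1,a)$ (a {\it rotation});
\item if no probe failed, delete the back entry.
\end{itemize}

\noindent{\bf Phase 3.} If $w=0$, use the safe pair forever. Otherwise run Algorithm 2.
\separator

Phases 1 and 2 are deterministic and do not use $T$.

\begin{theorem}\label{th:up}
Let $\theta\in\cS_w$ have gap profile $\Delta$, and let $T\ge1$. With probability one, the total loss of Phases 1 and 2 during the first $T$ slots is at most
$$
\min\{\Psi(\Delta),\Lambda\}+34C .
$$
If $w=0$, Phase 3 has no loss, so this also bounds the regret.
\end{theorem}

For $w=0$, CRS-Q therefore meets the hypothesis of Theorem \ref{th:gap} with $y=35\lg\lg N$. Among all algorithms that meet it, the best guarantee for a gap profile as in that theorem is $\Psi(\Delta)$, up to an error $O(C+\sigma_C\log\lg\lg\lg N)$. The weights $\omega_m$ cannot be improved in this sense.

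\subsection{The last phase for $w\ge1$}

After the search, an optimal pair lies in a window of at most $3w+1$ rates. Good pairs in a narrow window rarely fail. To exploit this, we treat a run of transmissions ending at the first failure as a single pull of a bandit arm.

We use the following result of Audibert and Bubeck \cite{moss}. For $A$ arms with i.i.d.\ rewards in $[0,1]$ and a known horizon $n\ge A$, the expected sum of the gaps of the arms pulled by MOSS is at most $49\sqrt{An}$.

\separator
\noindent{\bf Algorithm 2} Last phase of CRS-Q
\separator
\noindent Set $k^-=\max(1,\lceil KL\rceil-w)$, $k^+=\min(K,\lceil KL\rceil+2w)$ and
$$
\nu=\max\{1,(\eta T/C)^{1/3}\},\qquad s=\lceil w/\nu\rceil,\qquad B=\lceil k^+/(6w)\rceil .
$$
The arms are the pairs $(c,k)$ with $k\in\{k^-,k^-+s,k^-+2s,\dots\}$ and $k\le k^+$. Let $A$ be their number.

To pull $(c,k)$, transmit on it until the first failure or until $B$ successes. The {\it score} of the pull is $(k/k^+)^B$ if there are $B$ successes, and 0 otherwise.

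Run MOSS on the scores for an {\it epoch} of $n=\lceil T/B\rceil+392^2A$ pulls. Restart it from scratch after each epoch.
\separator

\begin{theorem}\label{th:upnoise}
For $w\ge1$ and $\theta\in\cS_w$ with gap profile $\Delta$, the regret of CRS-Q is at most $\min\{\Psi(\Delta),\Lambda\}+O(C+W)$.
\end{theorem}

\begin{corollary}\label{cor:main}
(i) For all $C\ge1$, $K\ge2$ and $T\ge1$,
$$
\Lambda-17C\le R_0^\star(T)\le\Lambda+34C .
$$
(ii) If $wT\le CK$, then $R_w^\star(T)=\Lambda+O(C)$.

\noindent(iii) If $2\le C\le T$ and $0\le w\le K/2$, then
$$
R_w^\star(T)=\Theta\left(C+\frac{C\log\lg N}{\log C}+\min\left\{C^{1/3}\Big(\frac{wT}{K}\Big)^{2/3},\ w\sqrt{\frac{CT}{K}}\right\}\right).
$$
\end{corollary}

\bp Combine Corollary \ref{cor:low} with Theorems \ref{th:noise}--\ref{th:upnoise}. For (ii), note that $W\le C$ when $\eta T\le C$. For (iii), the inequality $\lg\lg x\le\sqrt x$ for $x\ge1$ gives $\Lambda\ge\frac12\sigma_C\log\lg N$, and (\ref{eq:rho}) gives $\sigma_C=\Theta(C/\log C)$. \ep

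\section{Other Rate Sets}\label{sec:ext}

In this section $w=0$.

{\it Arbitrary rates.} Let $0<r_1<\dots<r_K=1$, and let a probe at level $x$ use the smallest rate that is at least $x$. Let the safe pair be that of the latest successful probe. Then (P1) and (P2) hold, so the analysis of Phases 1 and 2 is unchanged, and they end with $v^\star<L+1/K$.

Now take the channels in turn. On each, try the rate just above the best successful rate so far, until a failure occurs or no higher rate exists. This finds an optimal pair. It takes at most $C$ failures and at most $K$ successes, and each success loses at most $1/K$. The regret is thus at most $\Lambda+36C$. Equally spaced rates are therefore the hardest, up to $O(C)$.

{\it A continuum of rates.} If every rate in $(0,1]$ is available, the proofs of Theorems \ref{th:gap} and \ref{th:up} apply with $1/K=0$ and $N=T$. Corollary \ref{cor:main}(i) then describes a seller who, in each round, offers a price to one of $C$ buyers with fixed unknown values. For $C=1$, it sharpens the $\Theta(\log\log T)$ of \cite{kl} to $\log\log T-\log\log\log\log T+O(1)$.

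\section{Conclusion}

On threshold channels, the start-up cost of order $CK$ in \cite{cp} can be reduced to $\Lambda+O(C)$, and no further. The cost grows without bound with the number of rates and the horizon. Its leading coefficient is sublinear in the number of channels, because digits learnt on one channel serve all its close competitors.

These are finite-time statements, and they do not contradict the asymptotic results of \cite{cp}. We have not optimized the $O(C)$ terms, which dominate for small rate tables. When $wT$ is much larger than $CK$, we obtain in general only the order of the regret. We also leave open the case of unknown $w$.

\appendix

\section*{A potential function}

The same potential drives the lower and the upper bound. For $0<a_1\le\dots\le a_m$, define
$$
P(a_1,\dots,a_m)=a_1+\sum_{i=1}^{m-1}\rho_m^{-i}(a_{i+1}-a_i).
$$
The base $\rho_m$ depends on the number of arguments.

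\begin{lemma}\label{lem:P}
\begin{itemize}
\item[(a)] $P$ is a weighted average of its arguments with positive weights. The weight of $a_m$ is at least $1/m$.
\item[(b)] $P(a_2,\dots,a_m,a_1+a_m)=\rho_mP(a_1,\dots,a_m)$.
\item[(c)] If $m\ge2$, then $P(a_2,\dots,a_m)\le\rho_mP(a_1,\dots,a_m)$.
\item[(d)] If $m\ge2$ and $a_m-a_{m-1}\le a_1$, then
$$
P(a_2,\dots,a_m)\ge P(a_1,\dots,a_{m-1})\ge P(a_1,\dots,a_m)/\rho_m .
$$
\end{itemize}
\end{lemma}

\bp Write $\rho=\rho_m$ and $d_i=a_{i+1}-a_i$. Recall that $\rho^{1-m}=\rho-1$.

(a) The weight of $a_i$ is $(\rho-1)\rho^{-i}$ for $i<m$, and that of $a_m$ is $\rho^{1-m}$. The weights sum to 1. By (\ref{eq:rho}), $\rho^{m-1}=\rho^m-1\le m$.

(b) For $m=1$, both sides equal $2a_1$. For $m\ge2$, the left side is
\begin{equation}\label{eq:shift}
a_2+\sum_{i=1}^{m-2}\rho^{-i}d_{i+1}+(\rho-1)a_1=\rho a_1+\rho\sum_{i=1}^{m-1}\rho^{-i}d_i .
\end{equation}

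(c) Since $\rho_{m-1}>\rho$, the number $P(a_2,\dots,a_m)$ is at most the left side of (\ref{eq:shift}).

(d) The first inequality follows from (a). For the second, note that
$$
\rho_{m-1}^{m-2}=\frac1{\rho_{m-1}-1}\le\frac1{\rho-1}=\rho^{m-1}.
$$
Hence $(\rho_{m-1}/\rho)^i\le\rho$ for $i\le m-2$. As $\rho^{1-m}d_{m-1}\le(\rho-1)a_1$, we get
$$
P(a_1,\dots,a_m)\le\rho a_1+\rho\sum_{i=1}^{m-2}\rho_{m-1}^{-i}d_i=\rho P(a_1,\dots,a_{m-1}).
$$
\ep

\section*{Proof of Theorem \ref{th:gap}}

If $y\le8$ or $y>K$, the claimed bound is negative, and the thresholds $v_c=1-\Delta_c$ will do. So assume $8<y\le K$, and set
$$
h=\log y,\qquad H=Cy,\qquad q=\log H,\qquad j_0=\lceil h\rceil,\qquad \delta=2^{-j_0}.
$$
Then $q\ge h>3$ and $\delta\le1/y$.

Draw $v$ uniformly from $[1-2\delta,1-\delta)$, independently of the random seed of $\pi$. Define $\theta^v\in\cS_0$ by letting $(c,k)$ succeed if and only if $r_k+\Delta_c\le v$. This parameter has gap profile $\Delta$, and $\mu^\star\ge v-1/K\ge1-3/y$. We call $r_k+\Delta_c$ the {\it height} of the pair $(c,k)$.

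Run $\pi$ on $\theta^v$ for $T$ slots. Let $t_1<\dots<t_F$ be the slots with a failure, and put $t_0=0$ and $t_{F+1}=T+1$. For $1\le n\le F$, let $g_n>0$ be the height used in slot $t_n$ minus $v$. Put $g_0=1-\delta-v$, and
$$
x_n=\max_{0\le i\le n}\log(1/g_i)\quad(0\le n\le F),\qquad x_n=x_0\quad(n<0).
$$
The sequence $(x_n)$ is nondecreasing, and $x_0\ge j_0>3$. Each failure loses $\mu^\star$ and no slot has negative loss, so it suffices to bound $F$ from below.

\medskip
\noindent\underline{Step 1: three likely events.}

Let $E_0$ be the event $g_0\ge\delta/y$. It has probability $1-1/y$ and implies $x_0\le2h+1$.

For a channel $c$ and an integer $j$ with $j_0\le j\le\log K-1$, let $\tau_{cj}$ be the number of slots before the first transmission on $c$ at a rate in $(v-\Delta_c,v+2^{-j}]$. Put $\tau_{cj}=T$ if there is no such transmission.

Modify $\theta^v$ by letting channel $c$ succeed at all rates up to $v+2^{-j}$, which is less than 1. The new parameter is in $\cS_0$, and its best throughput is at least $v+2^{-j}-1/K\ge v+2^{-j-1}$. With the same seed, the two runs coincide for $\tau_{cj}$ slots, each of which earns at most $v$. The hypothesis on $\pi$ therefore gives $\EE[\tau_{cj}]\le H2^{j+1}$. Let $E_1$ be the event
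$$
\tau_{cj}\le H^2j^22^{j+1}\quad\text{for all such $c$ and $j$}.
$$
By Markov's inequality, it fails with probability at most $C\sum_{j\ge4}1/(Hj^2)\le1/y$.

Let $\psi(t)=t(\log 2t)^2$. Grouping $t$ into dyadic blocks gives $\sum_{t\ge1}1/\psi(t)\le2$. Let $E_2$ be the event
$$
g_n\ge\frac{2^{-x_{n-1}}}{H^2\psi(t_n)}\quad\text{for all }1\le n\le\min(F,H).
$$
Fix $n$. Condition on the seed, on $F\ge n-1$, and on the outcomes up to slot $t_{n-1}$. Each outcome compares $v$ with a known height. So $v$ is conditionally uniform on an interval $[\alpha,\beta)$, where $\beta$ is the minimum of $1-\delta$ and the failed heights. In particular, $\beta-\alpha\ge\beta-v=2^{-x_{n-1}}$.

For $t>t_{n-1}$, let $p_t$ be the height that $\pi$ would use in slot $t$ if all transmissions after slot $t_{n-1}$ succeeded. These numbers are fixed by the conditioning. If the inequality for $g_n$ is violated, then
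$$
0<p_t-v<\frac{\beta-\alpha}{H^2\psi(t)}\quad\text{for some }t .
$$
This has conditional probability at most $2/H^2$. Summing over $n\le H$ shows that $E_2$ fails with probability at most $2/y$.

Thus $E=E_0\cap E_1\cap E_2$ has probability at least $1-4/y$. We claim that on $E$,
\begin{equation}\label{eq:F}
F\ge F_0:=\Psi(\Delta)-\sigma_C\log h-10C .
\end{equation}
Since $F_0\le H$, we may assume $F<H$. Then $E_2$ covers all failures.

\medskip
\noindent\underline{Step 2: the recursion.}

Define the nondecreasing sequence $z_n=x_n+4\log x_n+18q$. We prove that, for $1\le n\le F+1$ and $1\le m\le C$,
\begin{equation}\label{eq:rec}
z_{n-1}<\ell_m\quad\Longrightarrow\quad n\le F\ \text{ and }\ z_n\le z_{n-1}+z_{n-m}.
\end{equation}

Assume $z_{n-1}<\ell_m$, and put $x=x_{n-m}$ and $j=\lceil x\rceil+1$. Then $\ell_m>z_{n-m}>x+3$. In particular $\ell_m=\log\min(K,T,1/\Delta_m)$. It follows that $j_0\le j\le\log K-1$ and $\Delta_m<2^{-x-1}$.

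At most $m-1$ failures have a number strictly between $n-m$ and $n$. Choose a channel $c\le m$ involved in none of them. Every failure on $c$ before slot $t_n$ then has a number $i\le n-m$, and hence $g_i\ge2^{-x}$.

On the other hand, a transmission on $c$ at a rate in $(v-\Delta_c,v+2^{-j}]$ fails, and its height exceeds $v$ by at most $\Delta_c+2^{-j}<2^{-x}$. So there is no such transmission before slot $t_n$, and $\tau_{cj}\ge t_n-1$. Using $E_1$, $j\le x+2\le2x$ and $H>8$, we get
$$
t_n\le H^2j^22^{j+2}\le64H^2x^22^x\le H^4x^22^x .
$$
Thus $\log t_n\le x+2\log x+4q<\ell_m\le\log T$. Since $t_{F+1}=T+1$, this proves $n\le F$.

Next, $\log(2t_n)\le1+3x+4q\le8qx\le H^2x$. By $E_2$,
\begin{equation}\label{eq:x}
x_n\le x_{n-1}+2q+\log t_n+2\log\log(2t_n)\le x_{n-1}+x+4\log x+10q .
\end{equation}
As $x\le x_{n-1}$ and $q>3$, this gives $x_n\le16q\,x_{n-1}\le H^2x_{n-1}$. Hence $4\log x_n\le4\log x_{n-1}+8q$. Adding this inequality to (\ref{eq:x}), and then adding $18q$ to both sides, gives $z_n\le z_{n-1}+z_{n-m}$.

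\medskip
\noindent\underline{Step 3: counting failures.}

For $1\le n\le F+1$, let $m(n)$ be the largest $m$ with $z_{n-1}<\ell_m$, or 0 if there is none. This sequence is nonincreasing, and $m(F+1)=0$ by (\ref{eq:rec}). For $1\le j\le C$, let $n_j$ be the number of indices $n$ with $m(n)=j$. Then $F\ge\sum_jn_j$.

Fix $m$ and let $p=\sum_{j\ge m}n_j$. Since $m(p+1)<m$, we have $z_p\ge\ell_m$.

Start from the window $(z_{1-C},\dots,z_0)$, whose potential is $z_0$. For $j=C,C-1,\dots,m$, slide the window of length $j$ forward $n_j$ times, and then drop its first entry if $j>m$. Each slide multiplies the potential by at most $\rho_j$, by (\ref{eq:rec}) and Lemma \ref{lem:P}(a,b). So does the drop, by Lemma \ref{lem:P}(c). The final window ends with $z_p$, so its potential is at least $\ell_m/C$ by Lemma \ref{lem:P}(a). Therefore
$$
\sum_{j\ge m}(n_j+1)\log\rho_j\ge\log\ell_m-\log(Cz_0).
$$
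Multiply by $\omega_m$, sum over $m$, and use (\ref{eq:abel}):
$$
F+C\ge\Psi(\Delta)-\sigma_C\log(Cz_0).
$$
On $E_0$, we have $z_0\le5(2h+1)+18(h+\log C)\le32hC$. By (\ref{eq:rho}), $\sigma_C\log(Cz_0)\le\sigma_C\log h+9C$. This proves (\ref{eq:F}).

If $F_0\le0$, the theorem is trivial. Otherwise, the regret averaged over $v$ is at least
$$
(1-3/y)(1-4/y)F_0\ge F_0-7F_0/y\ge F_0-7C .
$$
Some value of $v$ has at least this regret. \ep

\section*{Proof of Theorem \ref{th:noise}}

First let one uniformly chosen channel succeed at all rates, and let the others always fail. When fed only failures, $\pi$ tries at most half of the channels in its first $\lfloor C/2\rfloor$ slots. So with probability at least $1/2$, each of these slots loses 1. The average regret is at least $\lfloor C/2\rfloor/2\ge C/6$.

Let $u=\eta T$. If $u\le C$, then $W\le C$ and we are done. Otherwise, set
$$
J=\lfloor\min\{w,(u/C)^{1/3}\}\rfloor,\qquad s=\lfloor w/J\rfloor,\qquad k_0=K-w,\qquad \gamma=\frac1{12}\sqrt{\frac{CJ^3}{u}} .
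$$
Then $J\ge1$, $w/(2J)\le s\le w/J$, $k_0\ge K/2$, $\gamma\le1/12$ and $\sqrt{CJu}\ge W/\sqrt2$.

The reference parameter is $\theta^0_{ck}=\min(1,k_0/k)$. For each channel $c$ and each integer $j$ with $J/2<j\le J$, define a {\it cell} consisting of the pairs $(c,k)$ with
$$
k=k_0+(j-1)s+i,\qquad 1\le i\le s .
$$
There are $A\ge\max(2,CJ/2)$ cells, and they are disjoint. For a cell $a$, let $\theta^a_{ck}=(k_0+\gamma i)/k$ on that cell, and let $\theta^a=\theta^0$ elsewhere.

Since $\gamma K\le k_0$, the ratio $(k_0+\gamma i)/(k_0+(j-1)s+i)$ decreases in $i\ge0$. Hence $\theta^a\in\cS_w$. Under $\theta^a$, every pair outside cell $a$ has gap at least $\gamma s/K$.

On the cell, $k-k_0-\gamma i\ge ji/2$. The inequality $I(p,p')\le(p-p')^2/(p'(1-p'))$ then gives
$$
I(\theta^0_{ck},\theta^a_{ck})\le\frac{\gamma^2i^2}{(k_0+\gamma i)(k-k_0-\gamma i)}\le\frac{4\gamma^2i}{Kj}\le\bar I:=\frac{8\gamma^2s}{KJ}.
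$$
Let $T_a$ be the number of transmissions in cell $a$. By the chain rule and Pinsker's inequality,
$$
\EE_{\theta^a}[T_a]\le\EE_{\theta^0}[T_a]+T\sqrt{\bar I\,\EE_{\theta^0}[T_a]/2}.
$$
We have $\sum_aT_a\le T$ and $\bar IT/(2A)\le8\gamma^2u/(CJ^3)=1/18$. By concavity,
$$
\frac1A\sum_a\EE_{\theta^a}[T_a]\le\frac TA+T\sqrt{\frac{\bar IT}{2A}}\le\frac{3T}4 .
$$
So for some $a$, the regret under $\theta^a$ is at least
$$
\frac{\gamma sT}{4K}\ge\frac{\gamma u}{8J}=\frac{\sqrt{CJu}}{96}\ge\frac W{140}.
$$
\ep

\section*{Proof of Proposition \ref{prop:uni}}

(i) Each parameter concerned has two properties. Some channel $c^\star$ satisfies $\theta_{c^\star k}\ge\theta_{ck}$ for all $c$ and $k$. Also, on each channel $c$, the throughput is nondecreasing up to some index $p_c$ and nonincreasing afterwards. For $0<\lambda<1$, define
$$
\theta^\lambda_{ck}=(1-\lambda)\theta_{ck}+\lambda\beta_c\min\{1,(p_c/k)^2\},
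$$
where $\beta_{c^\star}=1$ and $\beta_c=1/(2K^2)$ for $c\ne c^\star$.

These probabilities are nonincreasing in $k$. The throughput on channel $c$ increases strictly up to $p_c$ and then decreases strictly. Moreover, $\theta^\lambda_{c^\star k}>\theta^\lambda_{ck}$ for $c\ne c^\star$. From any pair, a strictly increasing path in $G$ moves to channel $c^\star$ and then along it to the peak. So $\theta^\lambda\in{\cal V}$, and $\theta^\lambda\to\theta$ as $\lambda\to0$. The second claim follows from the continuity of the regret.

(ii) Let $\theta\in\cS_0$ and $\kappa=Kv^\star$. If $\kappa=0$, the regret is 0, so the worst case over $\cS_0$ is attained with $\kappa\ge1$. For such $\theta$, the optimal pair of $\theta^\lambda$ is $(c^\star,\kappa)$, with throughput $r_\kappa$.

The neighbours $(c,\kappa)$ contribute 0 to $c_{GU}(\theta^\lambda)$, because $I(p,1)=\infty$ for $p<1$. If $\kappa<K$, the contribution of each neighbour $(c,\kappa+1)$ tends, as $\lambda\to0$, to
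$$
\frac{r_\kappa}{I(0,\kappa/(\kappa+1))}=\frac{\kappa}{K\ln(\kappa+1)}\le\frac1{\ln(K+1)} .
$$
Since $T\le K$, continuity gives $R^\pi_\theta(T)\le aC+\Gamma$. Now apply Corollary \ref{cor:low}. \ep

\section*{Proof of Theorem \ref{th:up}}

\noindent\underline{Step 1: Phase 1.}

There are at most $C$ failed probes. The $i$-th successful probe has level $1-2^{-i}$ and loses at most $2^{-i}$. So Phase 1 loses at most $C+1\le2C$.

If Phase 2 is entered, every channel has failed at a level at most $L+2^{-j}=1-2^{-j}$. Since $2b-1\le j\le2b$ and $b\le2^{b-1}$, we have $4^{-b}\le2^{-j}\le\epsilon(b)$. By (P1),
\begin{equation}\label{eq:init}
v^\star<L+\epsilon(b),\qquad v^\star<1-4^{-b}.
\end{equation}

\medskip
\noindent\underline{Step 2: invariants.}

Between rounds, the following hold:
\begin{itemize}
\item[(I1)] $0\le a_{i+1}-a_i\le a_1$ for $i<m$, and hence $a_m\le Ca_1$;
\item[(I2)] $v_{c_i}<L+\epsilon(a_i)$ for every entry, and $v_c<L$ for every deleted channel.
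\end{itemize}
They hold initially by (\ref{eq:init}). The front exponent never decreases, and the difference created by a rotation equals the old front exponent. This preserves (I1).

For (I2), consider the three outcomes of a round. If probe 0 fails, then $v_{c_1}<L$. If a later probe fails, its level is $L+\epsilon(a)$ for the updated $L$, so $v_{c_1}<L+\epsilon(a)$. If no probe fails, then $L$ increases by
$$
M\epsilon(a)=\frac{2\cdot2^{-a_m}}{a_1+a_m}\ge\epsilon(a_m),
$$
so that $v_{c_m}<L$ afterwards.

By (I1) and (I2), $v^\star<L+\epsilon(a_1)$ if the queue is nonempty, and $v^\star<L$ otherwise. With (P2), it follows that whenever Phase 3 starts, including directly from Phase 1,
\begin{equation}\label{eq:end}
L-\eta\le v^\star<L+\zeta,\qquad\text{and hence}\qquad \lceil KL\rceil-w\le Kv^\star\le\lceil KL\rceil+w .
\end{equation}
For $w=0$, this shows that the safe pair is optimal.

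\medskip
\noindent\underline{Step 3: the loss of the rounds.}

During a round, $\eta<\epsilon(a_1)$ and $\mu^\star<L_0+\epsilon(a_1)+\eta$. Every slot other than a failed probe earns at least $L_0-\eta$, and so loses at most $3\epsilon(a_1)$. A failed probe loses at most $\mu^\star\le1-4^{-b}+\epsilon(a_1)$. Hence the round, or any initial part of it, loses at most
$$
1-4^{-b}+3(M+1)\epsilon(a_1)\le1-4^{-b}+\frac{7.5}{a_1}.
$$

Let $n$ be the number of rotations completed by slot $T$, and let $\alpha_i$ be the front exponent at the start of the $i$-th one. Every entry created by this rotation or a later one has exponent at least $2\alpha_i$. After $C$ rotations, none of the older entries is left. Thus $\alpha_{i+C}\ge2\alpha_i$, and $\sum_i1/\alpha_i\le2C$.

At most $C$ other rounds are begun by slot $T$. Indeed, each completed one deletes a channel, and an unfinished one requires a nonempty queue. So Phase 2 loses at most
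\begin{equation}\label{eq:loss}
(1-4^{-b})n+15C+8.5C .
\end{equation}

\medskip
\noindent\underline{Step 4: the number of rotations.}

Consider a rotation of channel $c$ completed by slot $T$, with old exponent $a'$. The length of the round gives $2^{a'}\le T$. The condition $\epsilon(a')>\zeta$ gives $2^{a'}\le K$. Probe 0 succeeded, so $v_c\ge L_0-\eta$, and
$$
v^\star-v_c<\epsilon(a')+\eta\le2^{1-a'} .
$$
Hence $a'\le2\lg\min\{N,1/(v^\star-v_c)\}$. By (I1), the new exponent is at most $(C+1)a'$.

Any queue of length $m\ge1$ contains a channel with $v^\star-v_c\ge\Delta_m$. Up to slot $T$, the exponent of that channel is either $b$ or at most $2(C+1)\ell_m$. Therefore
\begin{equation}\label{eq:cap}
P(a_1,\dots,a_m)\le a_m\le Ca_1\le2(C+1)^2\max(b,\ell_m).
\end{equation}

Let $n_j$ count the completed rotations made with a queue of length $j$. The potential starts at $b$. By Lemma \ref{lem:P}(b), each such rotation multiplies it by $\rho_j$. By Lemma \ref{lem:P}(d) and (I1), a deletion from length $j\ge2$ divides it by at most $\rho_j$. Applying (\ref{eq:cap}) to the last queue of length $m$ gives
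$$
\sum_{j\ge m}(n_j-1)\log\rho_j\le\log^+(\ell_m/b)+1+2\log(C+1).
$$
This also holds for lengths $m$ not reached by slot $T$. Compared with the smallest length reached, the extra terms on the left are negative, and $\ell_m$ is no smaller.

Multiply by $\omega_m$ and sum over $m$. By (\ref{eq:abel}) and (\ref{eq:rho}),
\begin{equation}\label{eq:n}
n\le\sum_{m=1}^C\omega_m\log^+(\ell_m/b)+6C .
\end{equation}

\medskip
\noindent\underline{Step 5: conclusion.}

Put $\ell=\lg N$ and $h=\lg\lg\ell$, so that $h\le\ell$. The sum in (\ref{eq:n}) is at most $\Psi(\Delta)$, and also at most $\sigma_C\log^+(\ell/b)$. We claim that
$$
(1-4^{-b})\log^+(\ell/b)\le\log(\ell/h)+2 .
$$
This is clear if $b\ge h/4$. If $b<h/4$, then $h>4$ and $\log\ell=2^h$. The left side is then at most $(1-2^{-h/2})2^h=\log\ell-2^{h/2}$, and $2^{h/2}\ge\log h$.

Hence $(1-4^{-b})n\le\min\{\Psi(\Delta),\Lambda\}+8C$. Adding (\ref{eq:loss}) to the loss of Phase 1 gives at most $\min\{\Psi(\Delta),\Lambda\}+33.5C$. \ep

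\section*{Proof of Theorem \ref{th:upnoise}}

By Theorem \ref{th:up}, it suffices to prove the following, conditionally on the history at the start of Phase 3: the expected sum of the gaps $\mu^\star-\mu_{ck}$ over $T$ slots of Algorithm 2 is $O(C+W)$. Put $u=\eta T$ and $r=k^+/K$.

\medskip
\noindent\underline{Step 1: the arms.}

If $\mu^\star=0$, there is nothing to prove. Otherwise, an optimal pair has its rate in $[v^\star,v^\star+\eta]$. By (\ref{eq:end}), its index lies in $[k^-,k^+]$. Let $\bar\mu$ be the best throughput of an arm. Rounding the index down to the grid cannot decrease the success probability, and $k^+-k^-\le3w$. Therefore
$$
\mu^\star-\bar\mu\le\frac{s-1}K,\qquad A\le C\Big(\frac{3w}s+1\Big)\le4C\min(\nu,w).
$$

\medskip
\noindent\underline{Step 2: one pull.}

Consider an arm with success probability $p$ and throughput $\mu$. A pull has expected length $D=\sum_{i=0}^{B-1}p^i$ and expected score $\xi=(\mu/r)^B$. The best expected score is $\bar\xi=(\bar\mu/r)^B$. We claim that
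\begin{equation}\label{eq:pull}
(\bar\mu-\mu)D\le2r(\bar\xi-\xi),\qquad D\ge B\big(\tfrac14-(\bar\xi-\xi)\big).
\end{equation}

Both are immediate if $B=1$. If $B\ge2$, then $k^+>6w$, so $k^->3w$ and $k^-=\lceil KL\rceil-w$. The safe pair is then an arm that always succeeds. With $\lambda=k^-/k^+$, we thus have $\bar\mu/r\ge\lambda$ and $\mu/r\ge p\lambda$. Also $\lambda\ge1/2$, and
$$
\lambda^{B-1}\ge1-(B-1)\frac{3w}{k^+}\ge\frac12 .
$$
The first inequality in (\ref{eq:pull}) follows from
$$
\bar\xi-\xi=\frac{\bar\mu-\mu}r\sum_{i=0}^{B-1}\Big(\frac\mu r\Big)^i\Big(\frac{\bar\mu}r\Big)^{B-1-i}\ge\frac{\bar\mu-\mu}r\,\lambda^{B-1}D .
$$
The second follows from $D\ge Bp^B\ge B\xi$ and $\bar\xi\ge\lambda^B\ge1/4$.

\medskip
\noindent\underline{Step 3: the epochs.}

The epochs are i.i.d. In each, the expected sum of $\bar\xi-\xi$ over the pulls is at most $49\sqrt{An}\le n/8$. By (\ref{eq:pull}), the expected sum of $\bar\mu-\mu$ over the slots of an epoch is at most $98r\sqrt{An}$, and the expected length of an epoch is at least $Bn/8$.

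Let $Q$ be the number of epochs needed to cover $T$ slots. It is a bounded stopping time, and these epochs last at most $T+Bn\le2Bn$ slots in total. Wald's identity gives $\EE[Q]\le16$. By Wald's identity again, the expected sum of the gaps is at most
$$
\frac{T(s-1)}K+16\cdot98\,r\sqrt{An}.
$$
Since $r\le1$ and $r/B\le6\eta$, we have $r^2n=O(u+A)$. The bound is therefore
$$
\frac{T(s-1)}K+O\big(\sqrt{Au}+A\big).
$$

The first term is 0 if $\nu\ge w$, and at most $u/\nu$ otherwise. If $u\le C$, then $\nu=1$ and the total is $O(C)$. If $u>C$, then $u=C\nu^3$ and $W=\sqrt{Cu\min(\nu,w)}$. In this case $\sqrt{Au}\le2W$ and $A\le4W$, and $u/\nu=W$ when $\nu<w$. The total is then $O(W)$. \ep

\end{document}
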